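\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\smallskip{\it #1:}}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{{\cal G}}
\newcommand{\one}{{\bf 1}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\ug}{\underline{\gamma}}

\begin{document}
\title{The Tracking Window of\\ Channel Input Adaptation by Natural Type Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natural type selection adapts the codebook distribution to an unknown channel using one feedback bit per block. We analyze it for blocks of length $n$, when a discrete memoryless channel with positive transition probabilities, and with capacity above the adaptation threshold, follows a smooth path during $n^{\beta}$ blocks. For paths without grazing, we find a critical exponent $\gamma\in(1/2,3/4)$, determined by a ratio of information variances. The adaptation follows the channel for $\gamma<\beta<1$ and falls behind for $\beta<\gamma$. For $\beta>1$ the codebook generically loses all letters outside a minimal sufficient alphabet, so that a slower change can also be fatal. A modified one-bit rule tolerates any drift of at most a small constant times $n^{-1/2}$ per block, for polynomially many blocks.
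\end{abstract}

\section{Introduction}\label{Intro}

Consider communication at a constant rate $R$ through a discrete memoryless channel (DMC) $P(y|x)$, which is unknown and changes from block to block. The codebook is drawn i.i.d.\ from a distribution $Q$. Reliable communication requires $I(Q,P)>R$, so $Q$ may have to change together with $P$.

Tridenski and Zamir \cite{TZ18}, \cite{TZ20} proposed to adapt $Q$ by \emph{natural type selection}, a mechanism found by Zamir and Rose in lossy source coding \cite{ZR01} (see also \cite{ER22}). In \cite{TZ20} the receiver returns one bit, which tells whether the decoded codeword has won by a margin $\Delta$. If it has, its type becomes the new $Q$. No channel estimate is sent back, in contrast with, e.g., \cite{LF11}. With the threshold $r=R+\Delta$, the scheme is a stochastic counterpart of the iteration
\begin{equation}\label{eqIter}
Q_{\ell+1}(x)=\sum_y T_\ell(y)V_\ell(x|y),\qquad
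T_\ell V_\ell\in\arg\min_{T,V}\Big\{D(TV\|Q_\ell\circ P)+\big|r-D(V\|Q_\ell|T)\big|^+\Big\},
\end{equation}
which computes the correct-decoding exponent \cite{DK79} at the rate $r$. Tridenski, Somekh-Baruch and Zamir \cite{TSZ20}, adapting the method of Csisz\'ar and Tusn\'ady \cite{CT84}, proved that (\ref{eqIter}) converges to the global minimum over the support of $Q_0$. This minimum is zero if $Q_0$ is positive and $r$ is below capacity.

In these results the block length $n$ tends to infinity first, and the channel stands still during the iterations. An iteration then waits for an event of exponentially small probability. The paper \cite{TZ20} leaves open how slow the change, and how long the block, must be for the actual scheme to follow the channel.

In the current work we answer this question for a channel with positive entries and capacity above $r$, which follows a smooth path during $n^\beta$ blocks. The answer involves the exponent
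\begin{equation}\label{eqGamma}
\gamma(Q,P)\triangleq\frac12+\frac{a}{2(1+a)},\qquad
a\triangleq\frac{\E\big[\operatorname{Var}(i(X,Y)\,|\,X)\big]}{\operatorname{Var}\big(i(X,Y)\big)},
\end{equation}
where $i$ is the information density. Let $\gamma\in(\frac12,\frac34)$ be the largest value of (\ref{eqGamma}) on the part of the limiting trajectory of $Q$ where $I(Q,P)=r$. There are three regimes.
\begin{itemize}
\item For $\gamma<\beta<1$, with high probability the adaptation follows this trajectory and all messages are decoded.
\item For $\beta<\gamma$, if the trajectory does not graze the threshold, then with high probability the mutual information falls below $r$ by a constant. Messages are then lost if $\Delta$ is small.
\item For $\beta>1$, if no sub-alphabet initially has capacity exactly $r$, the support of $Q$ collapses to a minimal set of letters that carries the rate $r$. Communication fails if this set later cannot carry the rate $R$.
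\end{itemize}
In particular, there are paths on which the scheme works for $\beta=0.9$ and fails for every $\beta>1$. Without grazing we also find the order of the probability of a small loss in the first regime. It is polynomial in $n$, with the power $(\beta-\gamma)/(2\gamma-1)$. The points $\beta=\gamma$ and $\beta=1$ are left undecided in general. The negative results concern this scheme, and not every use of a feedback bit.

Both failures have qualitative analogues in population genetics. The loss of letters is Wright--Fisher drift \cite{Ewens}, and $1-a$ is a heritability. Extinction through a growing lag behind the environment is studied, in other models, in \cite{BL95}, \cite{OK17}, \cite{KNP18}. We are not aware of an earlier appearance of (\ref{eqGamma}).

In Section~\ref{Scheme} we define the scheme and examine a single block. Sections~\ref{Window}, \ref{Fast} and~\ref{Slow} treat the three regimes. In Section~\ref{Modified} we show that a different use of the feedback bit avoids the loss of letters and tolerates a drift of order $n^{-1/2}$ per block.

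\section{Adaptation scheme}\label{Scheme}

Let $P_t(y|x)>0$, $t\in[0,1]$, be a continuously differentiable family of channels with finite alphabets ${\cal X}$, ${\cal Y}$ and capacities $C(P_t)$. Fix $R>0$, $\Delta>0$, $r=R+\Delta$, and a strictly positive distribution $Q_0$. Until the end of Section~\ref{Slow} we assume
\begin{equation}\label{eqAssume}
\min_t C(P_t)>r,\qquad I(Q_0,P_0)\ge r>\min_t I(Q_0,P_t).
\end{equation}
The last inequality says that adaptation is needed. Let $L=\lceil n^\beta\rceil$, $\beta>0$. Block number $\ell=0,\dots,L$ is sent through $P_{t_\ell}$, $t_\ell=\ell/L$, using a new codebook of $\lceil e^{nR}\rceil$ words drawn i.i.d.\ from $Q_\ell$.

The decoder is that of \cite{TZ20}. If the received block has type $T$, then a codeword with conditional type $V$ given that block has the metric $D(V\|Q_\ell|T)$. The largest metric wins, and a tie is an error. The feedback bit is $F=1$ if the winner exceeds all other metrics by more than $\Delta$, and $F=0$ otherwise. With $U$ denoting the type of the sent codeword,
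\begin{equation}\label{eqUpdate}
Q_{\ell+1}=Q_\ell+F\cdot(U-Q_\ell).
\end{equation}
We call a block with $F=1$ an \emph{update}. The two sides could disagree about $Q_{\ell+1}$ only if a wrong codeword produced $F=1$. By Lemma~\ref{lemBlock} this is too rare to affect any of our bounds, so we take (\ref{eqUpdate}) as the definition of the process. Define
\[
I_\ell\triangleq I(Q_\ell,P_{t_\ell}),\qquad
\tau_\epsilon\triangleq\inf\{\ell\le L:\ I_\ell<r-\epsilon\},\qquad
p_n(\epsilon)\triangleq\Pr\{\tau_\epsilon\le L\}.
\]

Throughout, $n$ is large, $\Lambda\triangleq\log n$, $v\triangleq\sqrt n/L$, and $w^-\triangleq\max\{0,-w\}$. The standard normal density is $\varphi$, and $|\cdot|$ is the Euclidean norm. Positive constants $K$, $c$ do not depend on $n$ and may change from line to line. A quantity is \emph{negligible} if it is uniformly smaller than every power of $1/n$. Probabilities and means for a single block are conditional on the past.

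For a pair $(Q,P)$, let $Q\circ P$ be the joint distribution, $QP$ the output distribution, and $I=I(Q,P)$. Define
\begin{gather*}
i(x,y)\triangleq\log\frac{P(y|x)}{QP(y)},\qquad d(x)\triangleq\sum_yP(y|x)\,i(x,y),\qquad b(x)\triangleq Q(x)\big(d(x)-I\big),\\
\sigma^2\triangleq\operatorname{Var}i(X,Y),\qquad \sigma_1^2\triangleq\operatorname{Var}d(X),\qquad \sigma_2^2\triangleq\sigma^2-\sigma_1^2=a\sigma^2,\\
s\triangleq\sqrt n\,(I-r),\qquad z\triangleq s/\sigma,\qquad \lambda\triangleq\varphi(z)/(\sigma\sqrt n).
\end{gather*}
An index $\ell$ means evaluation at $(Q_\ell,P_{t_\ell})$. As $P$ is positive, the quantities in the first two lines, other than $a$, are smooth on the whole simplex. We note two facts.
\begin{itemize}
\item If $\sigma_2=0$, then $P(y|x)=e^{d(x)}QP(y)$ on the support of $Q$, and so $I=0$. Hence $\sigma$, $\sigma_2$ and $a$ are bounded away from zero when $I$ is.
\item If $\sigma_1=0$, then $d$ is constant on the support of $Q$. Hence $Q$ achieves the capacity of the channel restricted to that support.
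\end{itemize}
The role of the five points property of \cite{CT84}, \cite{TSZ20} will be played by the relation, valid for every $Q'$,
\begin{equation}\label{eqKey}
\sum_xQ'(x)\big(d(x)-I\big)=I(Q',P)-I+D(Q'P\|QP)\ \ge\ I(Q',P)-I.
\end{equation}
If $Q$ and $Q'$ are bounded away from zero, then $\log(Q/Q')=1-Q'/Q+O(|Q-Q'|^2)$. Since $\sum_xb(x)=0$, (\ref{eqKey}) gives
\begin{equation}\label{eqKey2}
\sum_xb(x)\log\frac{Q(x)}{Q'(x)}\ \le\ I-I(Q',P)+K|Q-Q'|^2.
\end{equation}

\begin{lemma}\label{lemBlock}
{\em Let the nonzero entries of $Q$ be at least $1/n$. A block can be realized together with a zero-mean Gaussian vector $g$ of covariance $\operatorname{diag}(Q)-QQ^{\sf T}$, a variable $\omega\sim{\cal N}(0,\sigma_2^2)$ independent of $g$, and an event $\G$ of negligible complement, as follows. Let $\xi=\sum_xg(x)d(x)\sim{\cal N}(0,\sigma_1^2)$, let $A$ be the metric of the sent codeword, and let $e_n=K\Lambda^2/\sqrt n$. On $\G$:

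(i) $|g|+|\omega|=O(\Lambda)$, and the following three quantities are at most $e_n$ in modulus:
\[
\sqrt n(U-Q)-g,\qquad \sqrt n\big(I(U,P)-I\big)-\xi,\qquad \sqrt n(A-I)-\xi-\omega.
\]

(ii) $F=1$ if $s+\xi+\omega>e_n$, and $F=0$ if $s+\xi+\omega<-e_n$. No wrong codeword produces $F=1$.

(iii) For any fixed $c>0$, the message is decoded if $I\ge R+c$, and is lost if $I\le R-c$.

Moreover, if $I\ge r/2$, then up to negligible terms}
\begin{equation}\label{eqMean}
\E[F(U-Q)]=\lambda\big(b+O(\Lambda^3/\sqrt n)\big),\qquad
\E\big[F\big(I(U,P)-I\big)\big]=\lambda\sigma_1^2+O(\Lambda^3/n).
\end{equation}
\end{lemma}

\begin{pf}
We use the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}: the empirical distribution function $\hat F_n$ of $n$ independent uniform variables can be coupled with a Brownian bridge $B$ so that, with absolute constants,
\[
\Pr\Big\{\sup_u\big|\sqrt n(\hat F_n(u)-u)-B(u)\big|>(c_1\log n+w)/\sqrt n\Big\}\le c_2e^{-c_3w},\qquad w>0.
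\]
Generate the sent and received letters by partitioning $[0,1]$ into intervals of lengths $Q(x)P(y|x)$. Let $\Pi=TV$ be their joint type, and let $\Gamma(x,y)$ be the increments of $B$ on these intervals. Put $g(x)=\sum_y\Gamma(x,y)$ and $\omega=\sum_{x,y}\Gamma(x,y)(i(x,y)-d(x))$. These are jointly Gaussian and uncorrelated, with the stated covariances. Let $\G$ be the event that
\begin{enumerate}
\item $|\sqrt n(\Pi-Q\circ P)-\Gamma|\le K\Lambda^2/\sqrt n$ and $D(\Pi\|Q\circ P)\le\Lambda^2/n$;
\item no wrong codeword has a metric above $R+\Lambda^2/n$;
\item every conditional type of metric at most $R-\Lambda^2/n$ occurs at least twice among the wrong codewords.
\end{enumerate}
A wrong codeword has a given conditional type $V'$ with probability $e^{-nD(V'\|Q|T)+O(\Lambda)}$, and there are polynomially many types \cite{CK}. Together with the coupling and the same type bound for $\Pi$, this shows that $\Pr(\G^c)$ is negligible.

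If $V_0$ is the posterior distribution of $Q\circ P$, then
\[
A=\sum_{x,y}\Pi(x,y)i(x,y)+D(V\|V_0|T),\qquad I(U,P)=\sum_xU(x)d(x)-D(UP\|QP).
\]
Both divergences are at most $D(\Pi\|Q\circ P)$. With Pinsker's inequality, this gives (i).

Take any codeword, with metric $A'$. Connect it, changing one letter at a time within the support of $Q$, to a word of the most probable conditional type, whose metric is $O(\Lambda/n)$. Each change alters the metric by $O(\Lambda/n)$. So some conditional type has a metric between $\min\{A',R-2\Lambda^2/n\}$ and $R-\Lambda^2/n$, and by 3) another codeword has this type. Therefore winning requires $A'>R-2\Lambda^2/n$, and winning by more than $\Delta$ requires $A'>r-2\Lambda^2/n$. With 2) and (i), this gives (ii) and (iii).

Finally, $N=(\xi+\omega)/\sigma$ is standard normal and $\operatorname{Cov}(g,N)=b/\sigma$. Thus $\E[g\one\{N>-z\}]=\varphi(z)b/\sigma$. On $\G$,
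\[
\big|\sqrt nF(U-Q)-g\one\{N>-z\}\big|\le e_n\one\{N\ge-z-Ke_n\}+K\Lambda\one\{|N+z|\le Ke_n\}.
\]
The mean of the RHS is $O(\Lambda e_n\varphi(z))$ for $-\Lambda\le z\le0$, and is negligible for $z<-\Lambda$. For $z>0$ use $\E[U-Q]=\E g=0$, and compare $\sqrt n(1-F)(U-Q)$ with $g\one\{N\le-z\}$ in the same way. This proves the first part of (\ref{eqMean}). The second follows from the above formula for $I(U,P)$ and from $\sum_xd(x)b(x)=\sigma_1^2$.
\end{pf}

The event that $\G$ fails in some block is negligible. When applying Azuma's inequality, we multiply the increments by $\one_\G$, which changes their means negligibly. A sum of at most $m$ such increments, each of size $O(\Lambda/\sqrt n)$, differs from the sum of their conditional means by at most
\begin{equation}\label{eqAzuma}
\Lambda^2\sqrt{m/n},
\end{equation}
outside a negligible event.

\section{Convergence of the adaptation for $\gamma<\beta<1$}\label{Window}

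The limiting trajectory $q_t$ rests while $I(q_t,P_t)>r$, and otherwise moves just enough to stay on the threshold:
\begin{equation}\label{eqPath}
\dot q_t=\mu_t\,b(q_t,P_t),\qquad I(q_t,P_t)\ge r,\qquad \mu_t\big(I(q_t,P_t)-r\big)=0,\qquad q_0=Q_0,
\end{equation}
for almost every $t$, with a bounded $\mu_t\ge0$. This is a version of Moreau's sweeping process \cite{Moreau} in the Fisher metric.

\begin{lemma}\label{lemPath}
{\em The system (\ref{eqPath}) has a unique Lipschitz solution $q_t$, and it is strictly positive.}
\end{lemma}

\begin{pf}
For $k\ge1$, solve the differential equation with $\mu_t=k|r-I(q_t,P_t)|^+$. Split $[0,1]$ into finitely many intervals, on each of which some fixed positive $Q^*$ has $I(Q^*,P_t)\ge r$. By (\ref{eqKey}), $D(Q^*\|q_t)$ does not increase on such an interval. Hence $q_t(x)\ge c$, uniformly in $k$. By (\ref{eqAssume}), then $\sigma_1^2\ge c'>0$ whenever $I\le r$. So $u=r-I(q_t,P_t)$ satisfies $\dot u\le K-c'ku$ when $u>0$, which gives $\mu_t\le K/c'$. Along a subsequence $k\to\infty$, $q$ converges uniformly and $\mu$ converges weakly, and the limits satisfy (\ref{eqPath}).

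Every solution is positive, as $|\dot q_t(x)|\le Kq_t(x)$. For two solutions, (\ref{eqKey}) and (\ref{eqKey2}) give $\frac{d}{dt}D(q'_t\|q_t)\le K|q'_t-q_t|^2\le KD(q'_t\|q_t)$. Hence $q'=q$.
\end{pf}

Let $\partial_tI$ denote the derivative of $I(Q,P_t)$ at a fixed $Q$. Define the times of contact with the threshold, the times at which the channel presses against it, and two exponents:
\begin{gather*}
{\cal T}_0\triangleq\{t:\ I(q_t,P_t)=r\},\qquad {\cal T}_1\triangleq\{t\in{\cal T}_0:\ t<1,\ \partial_tI(q_t,P_t)<0\},\\
\og\triangleq\max_{t\in{\cal T}_0}\gamma(q_t,P_t),\qquad \ug\triangleq\sup_{t\in{\cal T}_1}\gamma(q_t,P_t).
\end{gather*}
Almost everywhere on ${\cal T}_0$ we have $\mu_t\sigma_1^2=-\partial_tI$. By (\ref{eqAssume}), $q_t$ is not constant, so ${\cal T}_1$ is non-empty. Also $0<a<1$ on ${\cal T}_0$, so that $\frac12<\ug\le\og<\frac34$.

We say that there is \emph{no grazing} if ${\cal T}_0$ is the closure of ${\cal T}_1$. Then $\ug=\og$. This holds, for example, if $\partial_tI<0$ at every positive $Q$, as for a binary symmetric channel whose noise grows at a positive speed.

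\begin{thm}\label{thmTrack}
{\em Let $\og<\beta<1$. Then $\max_\ell|Q_\ell-q_{t_\ell}|\to0$ in probability, and for every $\epsilon>0$
\begin{equation}\label{eqUpper}
p_n(\epsilon)\ \le\ n^{-\frac{\beta-\og}{2\og-1}+o(1)}.
\end{equation}
The same bound holds for the probability that any of the $L+1$ messages is lost.}
\end{thm}

In particular, $\frac34\le\beta<1$ suffices for every path satisfying (\ref{eqAssume}). The proof uses two lemmas. The first says that the process stays near $q_t$ as long as it has not fallen behind.

\begin{lemma}\label{lemFluid}
{\em Let $\beta<1$. There is a constant $K$, determined by $\{P_t\}$, $Q_0$ and $r$, such that for each fixed $\epsilon\le1/K$, outside a negligible event, $|Q_\ell-q_{t_\ell}|^2\le K\epsilon$ for all $\ell\le\min\{\tau_\epsilon,L\}$.}
\end{lemma}

\begin{pf}
Let $D_\ell=D(q_{t_\ell}\|Q_\ell)$. Stop at $\tau_\epsilon$, or when $D_\ell>1$. Before stopping, $Q_\ell$ is bounded away from zero. By (\ref{eqPath}), (\ref{eqKey2}) and Pinsker's inequality,
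\[
D(q_{t_{\ell+1}}\|Q_\ell)-D_\ell\le\int_{t_\ell}^{t_{\ell+1}}\mu_t\big[r-I(Q_\ell,P_t)+K|q_t-Q_\ell|^2\big]dt\le\frac KL\Big(\epsilon+D_\ell+\frac1L\Big).
\]
On $\G$, the rest of the increment of $D_\ell$ is
\[
-\sum_x\frac{q_{t_{\ell+1}}(x)}{Q_\ell(x)}\big(Q_{\ell+1}(x)-Q_\ell(x)\big)+O(\Lambda^2/n).
\]
Its size is $O(\Lambda/\sqrt n)$. By (\ref{eqMean}) and (\ref{eqKey}), its mean is at most $\lambda_\ell(I_\ell-r+K/L)+O(\Lambda^3/n)$. Here $\lambda_\ell(I_\ell-r)=z_\ell\varphi(z_\ell)/n\le1/n$ and $\lambda_\ell=O(n^{-1/2})$. Since $\beta<1$, summation with (\ref{eqAzuma}) gives
\[
D_\ell\le K\epsilon+o(1)+\frac KL\sum_{j<\ell}D_j,
\]
up to and including the stopping time. By Gronwall's inequality $D_\ell\le K\epsilon$. For small $\epsilon$, the stop at $D_\ell>1$ therefore does not occur.
\end{pf}

The second lemma bounds the depth of the excursions below the threshold. For $\theta>0$ let
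\[
\tau^\theta\triangleq\inf\big\{\ell:\ z_\ell<-\sqrt{2\theta\Lambda}\big\}.
\]
At this depth the probability of an update is about $n^{-\theta}$.

\begin{lemma}\label{lemTail}
{\em Fix $0<\theta<\beta-\frac12$, $\ 0<\bar a<1$, $\ 1<\kappa<1+1/\bar a$ and $\delta>0$. Let $\tau$ be a stopping time, bounded by a number $L'\le L$, such that $a_\ell\le\bar a$ whenever $\ell<\tau$ and $|I_\ell-r|\le\delta$. Then}
\[
\Pr\{\tau^\theta\le\tau\}\ \le\ K\big(\sqrt n+L'\Lambda^3/\sqrt n\big)\,n^{-\kappa\theta}.
\]
\end{lemma}

\begin{pf}
Let $\tau'=\min\{\tau,\tau^\theta\}$ and $\Psi(z)=\exp\{\kappa(z^-)^2/2\}$. We first show that for $\ell<\tau'$
\begin{equation}\label{eqLyap}
\E\big[\Psi(z_{\ell+1})\one_\G\big]\le\Psi(z_\ell)+K\varphi(z_\ell).
\end{equation}
Write $z=z_\ell$. If $z>\Lambda^2$, then $\Psi(z_{\ell+1})=1$ on $\G$, and (\ref{eqLyap}) holds. So let $-\sqrt{2\theta\Lambda}\le z\le\Lambda^2$, in which case $c\le a\le\bar a$. Put $w=z+\xi/\sigma\sim{\cal N}(z,1-a)$. By Lemma~\ref{lemBlock} and the smoothness of $\sigma$, on $\G$
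\[
z_{\ell+1}=z+O(v)\ \text{ if }F=0,\qquad z_{\ell+1}=w+O(v+\Lambda^3/\sqrt n)\ \text{ if }F=1.
\]
The errors are polynomially small, while $|w|\le K\Lambda^2$. So in the second case $\Psi(z_{\ell+1})-1\le2\Psi(w)\one\{w\le1\}$. Given such a $w$, an update requires $\omega/\sigma\ge-w-Ke_n$, which has probability at most $2\exp\{-(w^-)^2/(2a)\}$. With $p=\Pr\{F=1\}$ and $u=|\kappa-1/a|^+<1$ we obtain
\begin{equation}\label{eqThree}
\E\big[\Psi(z_{\ell+1})\one_\G\big]\le1+4J+(1-p)\big(\Psi(z-Kv)-1\big),\qquad J\triangleq\E\big[e^{u(w^-)^2/2}\one\{w\le1\}\big].
\end{equation}

Consider $z\ge1$ first. The last term of the bound (\ref{eqThree}) vanishes. For $w\le1$ we have $(z-w)^2\ge(z-1)^2+(w^-)^2$. Hence $J\le K\exp\{-(z-1)^2/(2(1-a))\}\le K\varphi(z)$, because $a\ge c$. This gives (\ref{eqLyap}).

Consider $z\le1$ next. A Gaussian integral gives
\[
J\le\E\,e^{uw^2/2}\le K\exp\Big\{\frac{u}{1-u(1-a)}\cdot\frac{z^2}2\Big\}\le Ke^{(\kappa-1-c)z^2/2}.
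\]
The last step is clear for $u=0$. For $0<u<1$ we have $1-u(1-a)>a$, and therefore
\[
\frac u{1-u(1-a)}=u+\frac{u^2(1-a)}{1-u(1-a)}<u+\frac{1-a}a=\kappa-1.
\]
The gap is uniform in $a$ by compactness. For $z$ in a bounded interval $[-M,1]$, the bound (\ref{eqThree}) is $O(1)$, so (\ref{eqLyap}) holds with $K$ depending on $M$. For $z<-M$ we have $p\ge c\varphi(z)/|z|\ge cn^{-\theta}/\sqrt\Lambda$. Since $\theta<\beta-\frac12$, it follows that $v|z|=o(p)$, and $(1-p)\Psi(z-Kv)\le(1-p/2)\Psi(z)$. Thus the bound (\ref{eqThree}) is at most
\[
\Psi(z)+1+Ke^{(\kappa-1-c)z^2/2}-c\,|z|^{-1}e^{(\kappa-1)z^2/2}\ \le\ \Psi(z),
\]
if the constant $M$ is large enough. This proves (\ref{eqLyap}).

By (\ref{eqMean}), the mean of $I_{\ell+1}-I_\ell$ is $\lambda_\ell\sigma_{1,\ell}^2+O(\Lambda^3/n+1/L)$. For $\ell<\tau'$, either $\sigma_{1,\ell}\ge c$ or $\varphi(z_\ell)$ is negligible. As $I_\ell$ is bounded,
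\[
\E\sum_{\ell<\tau'}\varphi(z_\ell)\le K\sqrt n\,(1+L'\Lambda^3/n).
\]
Now sum (\ref{eqLyap}) up to $\tau'$, replacing $\Psi$ by zero once $\G$ has failed. We have $\Psi(z_0)=1$, and $\Psi(z_{\tau'})\ge n^{\kappa\theta}$ if $\tau^\theta\le\tau$. Markov's inequality completes the proof.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thmTrack}]
Let $\max_{{\cal T}_0}a(q_t,P_t)<\bar a<1$. By compactness there is $\delta>0$ such that $|Q-q_t|\le\delta$ and $|I(Q,P_t)-r|\le\delta$ imply $a(Q,P_t)\le\bar a$. Let $\tau$ be the first $\ell$ with $|Q_\ell-q_{t_\ell}|>\delta$, or $L$ if there is none. It suffices to consider small $\epsilon$. By Lemma~\ref{lemFluid}, outside a negligible event, $\tau_\epsilon\le L$ implies $\tau^\theta\le\tau_\epsilon\le\tau$. So Lemma~\ref{lemTail} gives $p_n(\epsilon)\le Kn^{1/2-\kappa\theta}$.

By (\ref{eqGamma}), $1+1/a=1/(2\gamma-1)$. Letting $\theta\nearrow\beta-\frac12$ and $\kappa\nearrow1/(2\og-1)$ we get (\ref{eqUpper}). The convergence to $q_t$ now follows from Lemma~\ref{lemFluid}. The claim about the messages follows from Lemma~\ref{lemBlock}(iii), with $\epsilon=\Delta/2$.
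\end{pf}

\section{Loss of tracking for $\beta<\gamma$}\label{Fast}

An update moves $Q$ by about $n^{-1/2}$, so one might expect tracking for all $\beta>\frac12$. What prevents it is that favorable channel noise can cause a bad type to be accepted. After a few such updates, further updates are so rare that the channel moves away before the next one. The following theorem shows that this happens as often as Theorem~\ref{thmTrack} allows.

\begin{thm}\label{thmLoss}
{\em (a) If $\beta<\ug$, then there is $\epsilon>0$ such that $p_n(\epsilon)\to1$.

(b) If $\ug\le\beta<1$, then for every $\delta>0$ there is $\epsilon>0$ such that for all large $n$
\[
p_n(\epsilon)\ \ge\ n^{-\frac{\beta-\ug}{2\ug-1}-\delta}.
\]
In both cases $\epsilon$ depends on $R$ and $\Delta$ only through $r$. If $\Delta<\epsilon$, then, outside a negligible event, $\tau_\epsilon\le L$ implies that a message is lost.}
\end{thm}

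Without grazing, $\gamma=\ug=\og$ is therefore the exact critical exponent, and for $\gamma<\beta<1$
\[
\lim_{\epsilon\searrow0}\,\liminf_{n\to\infty}\frac{\log p_n(\epsilon)}{-\log n}
=\lim_{\epsilon\searrow0}\,\limsup_{n\to\infty}\frac{\log p_n(\epsilon)}{-\log n}
=\frac{\beta-\gamma}{2\gamma-1}.
\]
To prove the theorem we need the probability of a bad update. For $h'<h$ define
\[
E(h,h')\triangleq\frac{(h-h')^2}{2\sigma_1^2}+\frac{(h'^-)^2}{2\sigma_2^2}-\frac{(h^-)^2}{2\sigma^2}\ >\ 0.
\]

\begin{lemma}\label{lemDescent}
{\em Let $\beta\ge\frac12$, and fix $h'<h$. If $\sigma_{1,\ell}\ge c$ and $h'\sqrt\Lambda<s_\ell\le h\sqrt\Lambda$, then, uniformly,}
\[
\Pr\big\{s_{\ell+1}\le h'\sqrt\Lambda\ \big|\ F=1\big\}\ \ge\ n^{-E(h,h')-o(1)}.
\]
\end{lemma}

\begin{pf}
Write $s_\ell=h''\sqrt\Lambda$. Since $v\le1$, on $\G\cap\{F=1\}$ we have $s_{\ell+1}\le s_\ell+\xi+K_0$ with a constant $K_0$. Consider the two independent events
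\[
-K_0-1\le s_\ell+\xi-h'\sqrt\Lambda\le-K_0,\qquad \omega\ge h'^-\sqrt\Lambda+K_0+2.
\]
On $\G$ they imply $F=1$ and $s_{\ell+1}\le h'\sqrt\Lambda$. Their joint probability is $n^{-(h''-h')^2/(2\sigma_1^2)-(h'^-)^2/(2\sigma_2^2)-o(1)}$. On the other hand, $\Pr\{F=1\}\le n^{-(h''^-)^2/(2\sigma^2)+o(1)}$. It remains to note that $E(h'',h')\le E(h,h')$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thmLoss}]
If $\beta<\frac12$, then $\max_\ell|Q_\ell-Q_0|=O(L\Lambda/\sqrt n)\to0$ outside a negligible event, and (a) follows from (\ref{eqAssume}). Let $\frac12\le\beta<1$. Fix $t^*\in{\cal T}_1$ and $\delta>0$. With $a$, $\sigma$, $\sigma_1$ evaluated for now at $(q_{t^*},P_{t^*})$, put $E_*=(1+1/a)(\beta-\frac12)$.

\emph{Choice of levels.} Let $h_0$ be twice the maximum of $\sigma$ over all $Q$ and $t$. Take $h_*>0$ with $h_*^2/(2\sigma^2)$ slightly above $\beta-\frac12$. For an integer $m$, let $k=2m+1$ and define $h_0>\dots>h_k=-h_*$ by
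\[
h_j=(1-j/m)h_0,\qquad h_{m+1+j}=-a^{m-j}h_*,\qquad j=0,\dots,m.
\]
For $h'<0$, substitution gives $E(ah',h')=(1+1/a)\big(h'^2-(ah')^2\big)/(2\sigma^2)$. These terms telescope, so that
\[
\sum_{j<k}E(h_j,h_{j+1})\le\frac{h_0^2}{2m\sigma_1^2}+Ka^{2m}+\Big(1+\frac1a\Big)\frac{h_*^2}{2\sigma^2}.
\]
Choose $h_*$ and $m$ for which this is less than $E_*+\delta$.

By continuity, there are a closed ball ${\cal B}$ centered at $q_{t^*}$ and numbers $\eta,c_0>0$, $\theta>\beta-\frac12$ and $E_j$, with $t^*+2\eta\le1$ and $\sum_jE_j<E_*+\delta$, such that throughout ${\cal B}\times[t^*,t^*+2\eta]$
\[
I\ge r/2,\qquad\sigma_1>0,\qquad\partial_tI\le-c_0,\qquad h_*^2/(2\sigma^2)\ge\theta,\qquad E(h_j,h_{j+1})<E_j.
\]
Decreasing $\eta$, we may assume that on this time interval $q_t$ stays within half the radius of ${\cal B}$ from its center. Let $\ell_0=\lceil t^*L\rceil$ and $\ell_1=\lfloor(t^*+\eta)L\rfloor$. By Lemma~\ref{lemFluid}, choose $\epsilon<c_0\eta/4$ such that on $\{\tau_\epsilon>L\}$, outside a negligible event,
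\begin{equation}\label{eqStay}
Q_\ell\in{\cal B}\quad(\ell_0\le\ell\le\ell_1),\qquad I_{\ell_0}\le r+c_0\eta/4.
\end{equation}
These choices involve $R$ and $\Delta$ only through $r$. Let $\ell^*$ be the first $\ell\ge\ell_0$ at which $Q_\ell\notin{\cal B}$, or $s_\ell\le-h_*\sqrt\Lambda$, or $\ell=\ell_1$. Define the event
\[
{\cal H}\triangleq\big\{Q_{\ell^*}\in{\cal B},\ s_{\ell^*}\le-h_*\sqrt\Lambda\big\}.
\]

\emph{The last level is a trap.} Suppose ${\cal H}$ occurs. If there is no update in the next $j\le\eta L$ blocks, then $s_{\ell^*+j}\le-h_*\sqrt\Lambda-c_0vj$. The probability of an update in block $\ell^*+j$ is then at most $2n^{-\theta}e^{-cvj}$, plus a negligible term. The sum over $j$ is $O(n^{-\theta}/v)=o(1)$. After $\lfloor\eta L\rfloor$ blocks without an update, $I_\ell<r-\epsilon$. Hence
\begin{equation}\label{eqTrap}
\Pr\{\tau_\epsilon>L,\ {\cal H}\}=o(1)\cdot\Pr({\cal H}).
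\end{equation}

\emph{Tracking requires many updates near the threshold.} Suppose $\tau_\epsilon>L$ and ${\cal H}$ does not occur. Outside a negligible event, (\ref{eqStay}) gives $\ell^*=\ell_1$ and $I_{\ell_1}-I_{\ell_0}\ge-c_0\eta/2$. The motion of the channel contributes at most $-c_0\eta+o(1)$ to this difference. So the updates contribute at least $c_0\eta/2-o(1)$.

If $s_\ell>h_0\sqrt\Lambda$, then $\varphi(z_\ell)\le n^{-2}$. By (\ref{eqMean}) and (\ref{eqAzuma}), all such blocks together contribute $o(1)$. Every other update contributes $O(\Lambda/\sqrt n)$. Therefore there are at least $c\sqrt n/\Lambda$ updates with $\ell_0\le\ell<\ell^*$ and $s_\ell\le h_0\sqrt\Lambda$.

\emph{These updates give many chances to enter the trap.} The \emph{level} of $s\le h_0\sqrt\Lambda$ is the largest $j$ with $s\le h_j\sqrt\Lambda$. In the interval $[\ell_0,\ell^*)$, start an \emph{attempt} whenever $s_\ell\le h_0\sqrt\Lambda$ and no attempt is running. The attempt \emph{fails} at its first update that does not increase the level. Between updates $s_\ell$ decreases, so the level cannot go down. Thus an attempt contains at most $k$ updates.

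Let $\pi_j=n^{-(E_j+\dots+E_{k-1})}$ and $\pi_k=1$. Consider the process which equals $\pi_j$ while the attempt is at level $j$, equals zero after failure, and is stopped at $\ell^*$. By Lemma~\ref{lemDescent} it is a submartingale. So, given the past, an attempt fails with probability at most $1-\pi_0\le1-n^{-E_*-\delta}$. In the situation of the previous step, at least $N=\lfloor\sqrt n/\Lambda^2\rfloor$ attempts fail. Hence, up to a negligible term,
\[
\Pr\{\tau_\epsilon>L,\ {\cal H}^c\}\le(1-n^{-E_*-\delta})^N.
\]
By (\ref{eqTrap}), $p_n(\epsilon)\ge(1-o(1))\Pr(\{\tau_\epsilon\le L\}\cup{\cal H})$. Therefore
\[
p_n(\epsilon)\ \ge\ (1-o(1))\big[1-(1-n^{-E_*-\delta})^N\big].
\]
Finally, $E_*-\frac12=(\beta-\gamma^*)/(2\gamma^*-1)$, where $\gamma^*=\gamma(q_{t^*},P_{t^*})$. Taking $\gamma^*$ close to $\ug$, and $\delta$ small, gives both (a) and (b). The last claim of the theorem follows from Lemma~\ref{lemBlock}(iii).
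\end{pf}

\section{Loss of letters for $\beta>1$}\label{Slow}

The iteration (\ref{eqIter}) optimizes over the whole support of $Q_0$ \cite{TSZ20}. In (\ref{eqUpdate}), a letter which is missing from one accepted codeword is lost forever. For $S\subseteq{\cal X}$, let $C_S(P)$ be the capacity with the input restricted to $S$. Call $S$ \emph{sufficient} if $C_S(P_0)>r$, and let ${\cal S}$ be the family of sufficient sets which are minimal under inclusion.

\begin{thm}\label{thmSlow}
{\em (a) Let $\beta>1$, and suppose $C_S(P_0)\ne r$ for all $S$. With probability tending to one, the support of $Q_{\lceil n\log n\rceil}$ belongs to ${\cal S}$. Each member of ${\cal S}$ occurs with probability bounded away from zero. Consequently, if $\min_tC_S(P_t)<R$ for some $S\in{\cal S}$, then messages are lost with probability bounded away from zero. If this holds for all $S\in{\cal S}$, then that probability tends to one.

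(b) Let $\beta\ge1$, and suppose $C_S(P_t)\ne r$ for all $S$ and all $t$. Then $p_n(\epsilon)\to0$ for every $\epsilon>0$.}
\end{thm}

For a binary input, the condition in (b) always holds, so every $\beta>\og$ gives tracking. Three letters are enough for failure. Let ${\cal Y}=\{0,1\}$, and let the vector $\big(P_t(1|x)\big)_{x=1,2,3}$ move smoothly along the segments
\[
(0.01,\,0.99,\,0.5)\ \to\ (0.01,\,0.99,\,0.99)\ \to\ (0.01,\,0.5,\,0.99).
\]
The capacity exceeds $0.63$ nats throughout, while a pair of letters which includes the value $0.5$ has capacity at most $\log\frac54<0.23$. Take $0.23<R<r<0.63$ and a positive $Q_0$ close to $(\frac12,\frac12,0)$. Then (\ref{eqAssume}) holds, ${\cal S}=\{\{1,2\}\}$, and $C_{\{1,2\}}(P_1)<R$. With high probability, all messages are decoded if $\frac34\le\beta<1$, and communication breaks down if $\beta>1$.

For the proof of (a), let $\ell_n=\lceil n\log n\rceil$ and $\theta=2/5$. Up to block $\ell_n$ the channel is within $o(1)$ of $P_0$.

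\begin{lemma}\label{lemExt}
{\em Let $\beta>1$, $S\in{\cal S}$ and $\delta>0$. There are an integer $K_1$ and $c_1>0$ with the following property. Suppose $\ell<\tau^\theta$, $\ \ell+K_1n\le\ell_n$, and $Q_\ell(x)\ge\delta$ for all $x\in S$. Then, with conditional probability at least $c_1$, either $\tau^\theta\le\ell+K_1n$, or $Q_{\ell+K_1n}$ is supported in $S$.}
\end{lemma}

\begin{pf}
Let $Q^*$ achieve $C_S(P_0)$. By minimality, its support is $S$. Write $p=Q({\cal X}\setminus S)$. Choose $\rho>0$ such that $|Q-Q^*|\le2\rho$ implies $I(Q,P_0)\ge r+c$ and $p\le\frac12$.

\emph{Near $Q^*$.} In this ball $F=1$ on $\G$. So, until it leaves the ball, the process can be coupled, outside a negligible event, with the chain that accepts every type. For that chain, the next value $p'$ of $p$ satisfies $np'\sim\operatorname{Bin}(n,p)$. Apply the inequality
\[
\sqrt u\le1+\tfrac12(u-1)-\tfrac18(u-1)^2+\tfrac1{16}(u-1)^3,\qquad u\ge0,
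\]
to $u=p'/p$. For $1/n\le p\le\frac12$ it gives
\[
\E\sqrt{p'}\le\sqrt p-\frac{1-p}{16n\sqrt p}\le\sqrt p-\frac1{32n}.
\]
Start at a distance of at most $\rho'\le\rho$ from $Q^*$, with $p=p_0$. The time until $p=0$, or until the chain leaves the ball, has mean at most $32n\sqrt{p_0}$. The chain is a martingale whose steps have mean square at most $1/n$. So it leaves the ball by that time with probability at most $32\sqrt{p_0}/\rho^2$. Hence we can fix $\rho'$ so small that the process reaches $p=0$ within $n$ blocks with probability at least $\frac12$.

\emph{Reaching $Q^*$.} Let $\psi(Q)=\exp\{-\alpha D(Q^*\|Q)\}\le1$. Initially $\psi\ge\psi_0\triangleq\delta^\alpha$. Put $\chi^2=\sum_{x\in S}Q^*(x)^2/Q(x)-1\ge|Q-Q^*|^2$. Differentiation and (\ref{eqKey}) give
\begin{gather}
\nabla\psi\cdot b\ \ge\ \alpha\psi\,\big(I(Q^*,P)-I\big),\label{eqFirst}\\
\operatorname{tr}\big[(\operatorname{diag}(Q)-QQ^{\sf T})\nabla^2\psi\big]=\psi\Big[\alpha^2\chi^2-\alpha\Big(\sum_{x\in S}\frac{Q^*(x)}{Q(x)}-1\Big)\Big].\label{eqSecond}
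\end{gather}
The sum in (\ref{eqSecond}) is at most $(1+\chi^2)/\min_SQ^*$. Fix $\alpha$ so large that the square bracket is at least $1$ whenever $|Q-Q^*|>\rho'$.

Stop when $|Q-Q^*|\le\rho'$, or when $\psi<\psi_0/2$, or at $\tau^\theta$. We claim that before stopping the mean increment of $\psi$ is at least $c/n$. In this region $\psi$ has bounded derivatives, so its second-order expansion has a remainder $o(1/n)$ on $\G$. By (\ref{eqMean}) and (\ref{eqFirst}), the mean of the first-order term is at least $c\lambda$ for $z\le\Lambda$, up to a negligible error, and is negligible for $z>\Lambda$. There are two cases.
\begin{itemize}
\item If $|z|\le\sqrt{2\theta\Lambda}$, then $\lambda\ge cn^{-9/10}$. This dominates the second-order term, which is $O(\Lambda^2/n)$.
\item If $z>\sqrt{2\theta\Lambda}$, then $\Pr\{F=0\}=O(n^{-2/5})$. The mean of the second-order term is then (\ref{eqSecond}) divided by $2n$, plus $o(1/n)$.
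\end{itemize}
This proves the claim. Since $\psi\le1$, for a large constant $K$ the process stops within $Kn$ blocks with probability at least $1-\psi_0/4$. The stopped $\psi$ is a submartingale, so after $Kn$ blocks it is at least $\psi_0/2$ with probability at least $\psi_0/2$. Thus, with probability at least $\psi_0/4$, within $Kn$ blocks the process reaches either $\tau^\theta$ or the $\rho'$-neighborhood of $Q^*$. The lemma follows with $c_1=\psi_0/8$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thmSlow}]
(a) If $I(Q,P_0)=r$, then $\sigma_1>0$, since otherwise the support of $Q$ would have capacity $r$. By compactness there are $\delta>0$ and $\bar a<1$ such that $a\le\bar a$ whenever $t\le\delta$ and $|I(Q,P_t)-r|\le\delta$. Lemma~\ref{lemTail}, with $\kappa=2$ and $\tau=\ell_n$, gives
\[
\Pr\{\tau^\theta\le\ell_n\}\le K\Lambda^4n^{1/2-4/5}\to0.
\]
For $\ell\le\ell_n$ with $\ell<\tau^\theta$ we have $I(Q_\ell,P_0)\ge r-o(1)$. Every insufficient set has capacity strictly below $r$. So, for a small enough $\delta$, the set $\{x:Q_\ell(x)\ge\delta\}$ is sufficient, and contains a member of ${\cal S}$.

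Apply Lemma~\ref{lemExt}, with constants common to all $S\in{\cal S}$, on $\lfloor\Lambda/K_1\rfloor$ successive intervals. With probability at least $1-(1-c_1)^{\lfloor\Lambda/K_1\rfloor}-o(1)$, the support becomes contained in a member of ${\cal S}$. The support cannot grow and remains sufficient up to $\ell_n$, so it equals that member. As $Q_0$ is positive, on the first interval the lemma applies to every $S\in{\cal S}$. The claims about messages follow from Lemma~\ref{lemBlock}(iii).

(b) The compactness argument now gives $\delta$ and $\bar a<1$ for all $t$. Apply Lemma~\ref{lemTail} with $\tau=L$, $\kappa=2$ and $\theta=\frac23(\beta-\frac12)$. It gives $p_n(\epsilon)\le K\Lambda^3n^{-(\beta-1/2)/3}$.
\end{pf}

\section{Convergence of a modified adaptation}\label{Modified}

The first failure comes from the fixed threshold, and the second from the zeros of a type. Both can be removed by devices familiar from genetic algorithms, namely tournament selection \cite{GD91} and mutation.

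Let $n$ be even. After decoding, the receiver computes the metric separately on the two halves of the block. The feedback bit names the half with the larger metric, with ties going to the first. If $U'$ is the type of that half of the codeword and $Q^{\rm u}$ is the uniform distribution, both sides set
\begin{equation}\label{eqNew}
Q_{\ell+1}=\Big(1-\frac\nu{\sqrt n}\Big)U'+\frac\nu{\sqrt n}\,Q^{\rm u}.
\end{equation}
As before, one bit is returned per block, and only $Q_\ell$ is remembered. The channels $P^{(0)},\dots,P^{(L)}$ may now form any deterministic sequence, depending on $n$.

\begin{thm}\label{thmNew}
{\em Fix $R,\epsilon,p_{\min},\beta>0$ and a positive $Q_0$. For every sufficiently small $\nu>0$ there is $H$ with the following property. Suppose that all channel entries are at least $p_{\min}$, and that for all $\ell$
\[
C(P^{(\ell)})\ge R+3\epsilon,\qquad |P^{(\ell+1)}-P^{(\ell)}|\le\nu/\sqrt n,\qquad I(Q_0,P^{(0)})\ge R+2\epsilon.
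\]
Then under (\ref{eqNew}), outside a negligible event, all $L+1$ messages are decoded, and $I(Q_\ell,P^{(\ell)})\ge C(P^{(\ell)})-2\epsilon$ for all $H\sqrt n\le\ell\le L$.}
\end{thm}

The order $n^{-1/2}$ of the drift is the best possible for rules which keep $Q$, or replace it by the type of the codeword or of one of its halves, up to a perturbation $O(n^{-1/2})$. Indeed, such rules have $\E|Q_{\ell+1}-Q_\ell|=O(n^{-1/2})$, and so remain near $Q_0$ for $o(\sqrt n)$ blocks.

\begin{pf}[Proof of Theorem~\ref{thmNew}]
The constants $K$, $c$, $c_2$ below do not depend on $\nu\le1$. Stop if $I_\ell<R+\epsilon/2$. Before stopping, $c\le\sigma\le K$ and each message is decoded, outside a negligible event.

Apply Lemma~\ref{lemBlock}(i) independently to the two halves, and denote their Gaussian variables by $g_j$ and $\zeta_j=\xi_j+\omega_j$, $j=1,2$. Except with probability $O(e_n)$, the half with the larger $\zeta_j$ is selected. Since $\E[g_1\one\{\zeta_1>\zeta_2\}]=b/(2\sigma\sqrt\pi)$,
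\begin{equation}\label{eqNewMean}
\sqrt n\;\E[Q_{\ell+1}-Q_\ell]=\sqrt{2/\pi}\;b/\sigma+\nu(Q^{\rm u}-Q_\ell)+o(1).
\end{equation}
By (\ref{eqAzuma}) and a union bound, on every interval of $O(\sqrt n)$ blocks each function considered below changes by the sum of its mean increments, up to $o(1)$.

We have $|b(x)|\le KQ(x)$. So, for a small constant $c_2$, the mean increment of $Q_\ell(x)$ is at least $c\nu/\sqrt n$ whenever $Q_\ell(x)\le2c_2\nu$. Splitting an excursion below this value into intervals of about $\sqrt n$ blocks, we see that $Q_\ell(x)\ge c_2\nu$ at all times.

Next, since $\sum_xd(x)b(x)\ge0$, the mean increment of $I_\ell$ is at least $-K\nu/\sqrt n$. The capacity changes by at most $K\nu/\sqrt n$ per block. So within $H\sqrt n$ blocks, $I_\ell$ falls, and the gap $C(P^{(\ell)})-I_\ell$ grows, by at most $K\nu H$. Take $H=K_2\epsilon^{-1}\log(1/(c_2\nu))$ with a large constant $K_2$, and then take $\nu$ so small that $K\nu H\le\epsilon/2$.

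Suppose the gap exceeds $\epsilon$ throughout an interval of $\lfloor H\sqrt n\rfloor$ blocks. Let $Q^*$ achieve the capacity at its beginning. Then $I(Q^*,P^{(\ell)})-I_\ell\ge\epsilon/2$ on the interval. By (\ref{eqNewMean}) and (\ref{eqKey}), the mean increment of $D(Q^*\|Q_\ell)$ is at most
\[
\big(-c\epsilon+\nu+o(1)\big)/\sqrt n\ \le\ -c\epsilon/(2\sqrt n).
\]
For large $K_2$ this contradicts $0\le D(Q^*\|Q_\ell)\le\log(1/(c_2\nu))$.

So every such interval contains a block with a gap of at most $\epsilon$. It follows that the gap is at most $2\epsilon$ for $\ell\ge H\sqrt n$, while $I_\ell\ge I_0-\epsilon/2$ before that. In both cases $I_\ell\ge R+\epsilon$, and the process is never stopped.
\end{pf}

\end{document}
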